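# THE EXCHANGE RATE BETWEEN UPDATE BUDGETS AND QPS IN AUTO-BIDDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An advertising platform can recompute only a limited number of bids at each tick. Scheduling methods model this Queries-Per-Second (QPS) limit by giving every advertiser a budget of $K$ updates, although a daily total does not control a peak. We ask how the two resources trade against each other. Suppose that the advertisers' plans meet the QPS limit in expectation and that each advertiser is granted $c\le K$ extra updates. How many spare queries per tick are needed to enforce the limit surely, with no loss of value? We prove that the worst-case answer is $\min\{\sqrt K,\ K/(c+1)\}$, up to factors polylogarithmic in the horizon. The first $\sqrt K$ extra updates therefore buy essentially nothing, whereas any fixed percentage of extra updates makes the reserve polylogarithmic. The upper bound is a polynomial-time algorithm for arbitrary response curves. It preserves every advertiser's bid distribution at every tick and also controls realized spending. The lower bound applies to all plans, already with three bid levels and concave curves.

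## 1 INTRODUCTION

Auto-bidding agents adjust their multipliers through the day, and every adjustment uses shared serving capacity. AIGB-ReAL (Anonymous, 2026) responds to this limit by allowing each advertiser $K$ updates and placing them so as to keep *Merge Regret* small. Its motivating constraint counts advertisers at one tick, while its formal constraint counts ticks for one advertiser. A platform that adopts such a scheduler must honor both.

Charging a price for updates at each tick lets advertisers plan separately, but controls only the *expected* load. The standard remedy is *Whole-Schedule Rounding*, which selects one schedule from each advertiser's lottery. At expected load $Q$ over $T$ ticks, independent selection needs $O(\sqrt{Q\log T}+\log T)$ spare queries (Raghavan & Thompson, 1987). Correlated selection needs $O(K)$ (Karp et al., 1987), or about $\sqrt K$ with discrepancy methods (Banaszczyk, 1998; Lovett & Meka, 2015; Bansal & Jiang, 2025). No method of this kind can do better than order $\sqrt K$.

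Alternatively, one can use *Splicing*, in the spirit of necklace splitting (Alon & West, 1986; Alon & Graur, 2021), and move an advertiser between schedules during the day. However, a single splice can join the busy morning of one schedule to the busy evening of another. This doubles both the update count and the spend.

Our main observation is that short excursions suffice. An advertiser keeps one base schedule and follows another only on ticks that account for a small share of its resources. Ridge regression over time windows of every scale determines where these excursions go.

Our contributions are as follows: (i) We define the *QPS Reserve* and determine it up to polylogarithmic factors for every $0\le c\le K$. (ii) We give a polynomial-time rounding with $O(\varepsilon^{-1}\log^5T)$ spare queries that inflates each advertiser's maximum update count and maximum spend by at most a factor $1+\varepsilon$. The bound is independent of $K$, $Q$ and the number of advertisers. To our knowledge, it is the first such bound to pass the $\sqrt K$ barrier. (iii) We prove a matching lower bound for total value, which holds even for plans unrelated to the original lotteries.

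## 2 PRELIMINARIES

There are $n$ advertisers, $T\ge2$ ticks and a finite multiplier set $\mathcal B$. With multiplier $b$ at tick $t$, advertiser $i$ earns Gross Merchandise Volume (GMV) $G_{i,t}(b)$ at cost $C_{i,t}(b)\ge0$. As in the planning model of Anonymous (2026), these curves are fixed and known. We assume that each advertiser can afford some constant multiplier within its budget $B_i$.

A *schedule* is a sequence $b\in\mathcal B^T$. Its triggers are $g_1(b)=1$ and $g_t(b)=\mathbf 1[b_t\ne b_{t-1}]$ for $t\ge 2$. A *plan* is a joint distribution of schedules $b_1,\dots,b_n$. Adding the QPS limit to Eq. (1) of Anonymous (2026) gives

$$
\begin{aligned}
\mathcal J(Q,K)=\max\ &\mathbb E\sum_{i,t}G_{i,t}(b_{i,t})\quad\text{s.t.}\quad \mathbb E\sum_tC_{i,t}(b_{i,t})\le B_i\quad\forall i,\\
&\sum_tg_t(b_i)\le K\ \text{ surely}\quad\forall i,\qquad \sum_ig_t(b_i)\le Q\ \text{ surely}\quad\forall t\ge2 .
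\end{aligned}\tag{1}
$$

Initial multipliers are loaded in advance, so tick 1 has no QPS constraint.

Let $\bar{\mathcal J}(Q,K)\ge \mathcal J(Q,K)$ be the optimum when the QPS constraint is imposed only in expectation, in the manner of Whittle (1988). This is a polynomial-size linear program in which each advertiser sends a unit flow through the states (tick, multiplier, updates used). Path decomposition gives each advertiser a lottery over polynomially many schedules. By duality, per-tick update prices separate the program into one problem per advertiser.

**Definition 1 (QPS Reserve).** *$\Delta^*(K,c,T)$ is the least integer $\Delta\ge0$ such that*
$$\mathcal J(Q+\Delta,\ K+c)\ \ge\ \bar{\mathcal J}(Q,K)$$
*for every integer $Q\ge0$ and every market with horizon $T$.*

## 3 THEORETICAL ANALYSIS

**Overview.** We first state the exchange rate (Section 3.1). Its upper bound follows from a rounding theorem (Section 3.2), which rests on a new discrepancy bound (Section 3.3). We then give the matching lower bound (Section 3.4). Complete proofs are in Appendix B.

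### 3.1 The Exchange Rate

**Theorem 1 (Exchange Rate).** *Let $K\ge 1$ and $0\le c\le K$ be integers, and put $\mu=\min\{\sqrt K,\ K/(c+1)\}$. Then*
$$10^{-5}\mu-1\ \le\ \Delta^*(K,c,T)\ \le\ O(\mu\log^5T).$$
*The upper bound holds for all $T$, and the lower bound for all $T\ge K^2$.*

*Proof.* Apply Theorem 2 to optimal lotteries for $\bar{\mathcal J}(Q,K)$, using the better of $\varepsilon=0$ and $\varepsilon=c/K$. The lower bound follows from Theorem 4. □

### 3.2 From Expected Load to Peak Load

**Theorem 2 (Peak Rounding).** *Give each advertiser $i$ a lottery $\pi_i$ over schedules. Let $K_i$ and $S_i$ be the largest update count and the largest spend in its support, and put $q_t=\sum_i\mathbb E_{\pi_i}g_t$. For every $\varepsilon\in[0,1]$, one can sample in expected polynomial time from a plan with the following properties.*

1. *For all $i,t$, the multiplier $b_{i,t}$ has the same distribution as under $\pi_i$. Hence every expected GMV and expected spend is unchanged.*
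2. *Surely, advertiser $i$ makes at most $(1+\varepsilon)K_i$ updates and spends at most $(1+\varepsilon)S_i$.*
3. *Surely, the load at every tick $t$ is at most $q_t+\Delta$. Here $\Delta=O(\varepsilon^{-1}\log^5T)$ if $\varepsilon>0$, and $\Delta=O(\sqrt{\max_iK_i}\,\log T)$ if $\varepsilon=0$.*

A single tick may carry most of an advertiser's spend. The case $\varepsilon=0$ follows from known discrepancy bounds, and the case $\varepsilon>0$ is new.

*Proof sketch.* Replace each lottery by a list of schedules and repeatedly halve the lists. Each pair of schedules is spliced into two complementary schedules, and a fair coin keeps one of them. Theorem 3 chooses the splices. Details are in Appendix B.4.

### 3.3 Discrepancy with Short Excursions

In the next theorem, a row represents a pair of schedules. The sign $\sigma_i$ names its base schedule, and $s_{i,t}$ names the schedule followed at tick $t$.

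**Theorem 3 (Nearly Constant Signings).** *Let $a\in[-1,1]^{m\times T}$ and $\varepsilon\in(0,1]$. Let $w_{i,t}\ge0$ satisfy $\sum_tw_{i,t}\le1$ for each row $i$. One can find in expected polynomial time signs $\sigma_i,s_{i,t}\in\{\pm1\}$ such that*
$$\Big|\sum_ia_{i,t}s_{i,t}\Big|\le\Gamma,\qquad \#\{i:s_{i,t}\ne s_{i,t-1}\}\le\Gamma,\qquad \sum_{t:\,s_{i,t}\ne\sigma_i}w_{i,t}\le\varepsilon$$
*for all ticks and rows, where $\Gamma=O(\varepsilon^{-1}\log^5(2mT))$.*

*Proof sketch.* Cover each row by windows of small weight. Windows shared by many rows can be balanced through the base signs alone. In the other windows, small fractional corrections cancel the imbalance. These corrections are then rounded to excursions. Details are in Appendices B.1–B.3.

### 3.4 A Matching Lower Bound

**Theorem 4 (Necessary Reserve).** *Let $c,\Delta\ge0$ be integers with $\Delta+1\le10^{-5}\min\{\sqrt K,K/(c+1)\}$, and let $T\ge K^2$. There are a capacity $Q$ and a market with $\mathcal B=\{1,2,3\}$, linear costs and increasing concave GMV curves such that $\mathcal J(Q+\Delta,K+c)<\bar{\mathcal J}(Q,K)$.*

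*Proof sketch.* Each advertiser can spend its updates on a common rush hour or on scattered traffic spikes. Splitting them between the two wastes valuable rush-hour capacity. Among $m$ advertisers who share spikes, every division between the two uses leaves an average shortfall of order $\sqrt m$ per spike. Filling it takes order $K/\sqrt m$ extra updates per advertiser, and we take $\sqrt m$ proportional to $\Delta+1$. Details are in Appendix B.5.

## 4 ALGORITHM DESIGN

Algorithm 1 separates planning from coordination. The coordination phase never reads the GMV curves, so it can be applied to the lotteries of any offline scheduler. Running times count arithmetic operations.

**Algorithm 1** Peak-Feasible Scheduling

*Planning Phase:*

1. Solve the linear program for $\bar{\mathcal J}(Q,K)$.
2. Fix the schedules of all but at most $T$ advertisers without changing expected loads. Give each remaining advertiser a list of $2^{\lceil\log_2T\rceil}$ schedules.

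*Coordination Phase (repeat until the lists have length one):*

3. Pair the schedules within each list.
4. Choose base signs by partial coloring, and compute fractional corrections by ridge regression.
5. Round the corrections to excursions and form two complementary splices of each pair.
6. Toss one fair coin to decide which splice every pair keeps.

## 5 CONCLUSION

Update budgets and QPS can be exchanged only beyond a threshold. Up to polylogarithmic factors, the reserve stays at $\sqrt K$ until about $\sqrt K$ extra updates are granted. After that, the product of the two allowances is $K$.

The result is asymptotic and worst-case over $Q$, and we report no experiments. Its constants and logarithms give no improvement at small budgets such as $K=10$. It concerns planning with known curves and does not cover triggers that react to unforeseen shocks. Whether the factor $\log^5T$ can be removed remains open.

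## A Related Work

### A.1 Whole-Schedule Rounding and the Square-Root Barrier

A schedule is a column with at most $K$ nonzero loads, so selecting whole schedules is a sparse discrepancy problem. Any sharper bound for that problem can be substituted in our case $\varepsilon=0$, but by Theorem 4 none can go below order $\sqrt K$. From this literature we borrow repeated halving (Lovász et al., 1986), iterated partial coloring, and the idea of protecting a constraint only while many undecided variables meet it (Beck & Fiala, 1981).

### A.2 Splicing and Individual Budgets

Alon & Graur (2021) halve a necklace efficiently with logarithmically many cuts per color on average. Lemma 3 adapts their alternation of cutting and linear algebra, staggering the cuts to control every tick. Their theorem does not limit how far a row departs from one sign. Bar-Noy & Ladner (2003) obtain a logarithmic channel overhead for periodic update requirements, without individual budgets.

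### A.3 Regression and Leverage

Cancelling an imbalance by small changes of weight is the idea behind survey calibration (Deville & Särndal, 1992). Isolating vectors of high leverage, and counting them with a determinant, are familiar from matrix sampling (Cohen et al., 2015; 2016). Lemma 4 applies these ideas across time scales to obtain corrections that vary slowly.

## B Proofs of Theoretical Results

### B.1 Rounding Tools

**Lemma 1 (standard).** *Given finitely supported distributions $p_1,p_2,\dots$ and $d$ linear statistics of them, one can sample distributions $p_j'$ in polynomial time such that $\mathbb Ep_j'=p_j$, the statistics are surely unchanged, and all but at most $d$ of the $p'_j$ are point masses.*

*Proof.* If more than $d$ distributions are not point masses, some nonzero direction within their supports preserves the total masses and the statistics. Move forward or backward until a probability vanishes, with odds that make the mean displacement zero. Repeat. □

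We use two results of Lovett & Meka (2015). Both are randomized polynomial-time algorithms with constant success probability, which we repeat until they succeed.

**(LM1)** Let $v_j\in\mathbb R^u$ and $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le u/16$, and let $\xi>0$ be small. One can find $z\in[-1,1]^u$ with $|\langle v_j,z\rangle|\le\lambda_j\|v_j\|_2$ for all $j$ and $|z_i|\ge1-\xi$ for at least $u/2$ indices. The time is also polynomial in $1/\xi$.

**(LM2)** If each of $u$ elements lies in at most $k$ sets, one can find a $\pm1$ coloring whose sum on every set is $O(\sqrt k\log 2u)$ in absolute value.

**Lemma 2.** *Given at most $u/32$ "hard" vectors in $[-1,1]^u$ and $p\ge1$ "test" vectors in $\mathbb R^u$, one can find $z\in[-1,1]^u$ such that at least half its coordinates are $\pm1$, $|\langle v,z\rangle|\le1$ for hard vectors, and $|\langle v,z\rangle|\le(1+4\sqrt{\ln 32p})\|v\|_2$ for test vectors.*

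*Proof.* Apply (LM1) with $\lambda=0$ for hard vectors, $\lambda=4\sqrt{\ln32p}$ for tests, and $\xi\le1/u$. Move the nearly saturated coordinates to $\pm1$. This changes $z$ by at most 1 in $\ell_1$ norm. □

**Lemma 3 (Low-Switch Rounding).** *Given $f\in[0,1]^{m\times T}$ and $a\in[-1,1]^{m\times T}$, one can sample $F\in\{0,1\}^{m\times T}$ in polynomial time such that $\mathbb EF=f$ and, surely for every $t$,*
$$\Big|\sum_ia_{i,t}(F_{i,t}-f_{i,t})\Big|\le8,\qquad \sum_i|F_{i,t}-F_{i,t-1}|\le\sum_i|f_{i,t}-f_{i,t-1}|+O(\log2m).$$

*Proof.* A *fragment* consists of a row, an interval of ticks and a distribution of binary strings on that interval. It is *floating* if the distribution is not a point mass. Begin with one fragment per row, distributed as $(\mathbf 1[f_{i,t}>\xi])_t$ for uniform $\xi\in[0,1]$.

For each tick we track two statistics: the expectation of $\sum_ia_{i,t}F_{i,t}$, and the expected number of switches inside fragments. Initially they equal $\sum_ia_{i,t}f_{i,t}$ and $\sum_i|f_{i,t}-f_{i,t-1}|$. *Cutting* a fragment just before a tick replaces it by its two marginals. This preserves $\mathbb EF$ and does not increase the second statistic.

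Run stages $L=2^{\lceil\log_2m\rceil},\dots,2,1$. We maintain that, at the start of stage $L$, each tick lies in at most $16L$ floating fragments.

Since fragments are intervals, the floating ones can be placed on $16L$ tracks of pairwise disjoint fragments. Cut track $j$ before every tick congruent to $j$ modulo $L$. This makes at most 16 cuts per tick and leaves floating fragments of length at most $L$.

Divide time into blocks of $L$ ticks and group the floating fragments by the block in which they start. A group meets at most $2L$ ticks. Applying Lemma 1 to each group preserves the statistics and leaves at most $4L$ floating fragments in it. A tick meets at most two groups, so the invariant holds for $L/2$.

After the last stage, floating fragments have length one and there are at most 8 per tick. Sampling them gives the first bound. Every switch is inside a fragment or at a cut, which gives the second. All steps preserve $\mathbb EF$. □

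### B.2 Multiscale Compensation

Fix the input of Theorem 3, and extend $a$ and $w$ by zero to all integer ticks. Put
$$\Lambda=\lceil C_0\ln(2mT)\rceil,\qquad \delta=1/\lceil6\Lambda/\varepsilon\rceil,\qquad N_0=8\Lambda/\delta,\qquad D=32N_0,$$
where $C_0$ is a sufficiently large absolute constant.

Let $H=\lceil\log_2T\rceil$. For $0\le h\le H$ and $k\in\mathbb Z$, consider the hat function $\max\{0,1-|t/2^h-k|\}$. The integers where it is positive form a *window* $W$ of *level* $h$, with $|W|=2^{h+1}-1$. We write $\varphi_W$ for its hat. The following facts are immediate.

- **(H1)** The hats of one level sum to 1, and a tick lies in at most two windows of that level.
- **(H2)** For $h\ge1$, we have $\varphi_W=\frac12\varphi_{W_1}+\varphi_{W_2}+\frac12\varphi_{W_3}$ for three *children* of level $h-1$. A window has at most two parents, each at most three times its size.
- **(H3)** For each level and tick, $\sum_W|W|\,|\varphi_W(t)-\varphi_W(t-1)|\le4$.

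We use only the two level-$H$ windows centered at $0$ and $2^H$ and their descendants. There are $O(T)$ of them, on at most $\Lambda$ levels. If a nonnegative combination of hats is at most 1 on $\mathbb Z$, then each coefficient is at most 1, by evaluation at the center of its hat.

**Lemma 4 (Compensation).** *Let $\beta_{i,W}\ge0$ satisfy $\beta_i(t):=\sum_W\beta_{i,W}\varphi_W(t)\le1$ on $\mathbb Z$. Suppose that for each $W$ at most $D|W|$ rows have $\beta_{i,W}>0$. One can compute $O(mT)$ test vectors with the following property. From any $z\in\mathbb R^m$ satisfying $|\langle v,z\rangle|\le\sqrt\Lambda\|v\|_2$ for all tests $v$, one can compute $y$ such that*
$$|y_{i,t}|\le\delta\beta_i(t),\qquad \sum_i|y_{i,t}-y_{i,t-1}|=O(\Lambda^3/\delta),\qquad \Big|\sum_ia_{i,t}\big(\beta_i(t)z_i-y_{i,t}\big)\Big|=O(\Lambda^{3/2}/\delta).$$

*Proof.* **Passing down rows of high leverage.** Start with coefficients $\gamma_{i,W}=\beta_{i,W}$ and process the levels $H,\dots,1$ in order. At window $W$, let $A_W$ be the set of rows with $\gamma_{i,W}>0$, and put
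$$v_i=(\gamma_{i,W}a_{i,t})_{t\in W},\qquad P_W=I+\sum_{i\in A_W}v_iv_i^\top .$$
While some $i\in A_W$ has $v_i^\top P_W^{-1}v_i>\delta^2/\Lambda$, remove it from $A_W$ and update $P_W$. At the same time, transfer its term $\gamma_{i,W}\varphi_W$ to the children using (H2). Transfers preserve the function $\beta_i$, so all coefficients stay at most 1.

Each removal multiplies $\det P_W$ by $1-v_i^\top P_W^{-1}v_i\le e^{-\delta^2/\Lambda}$. The determinant is always at least 1, and it starts at most $(1+m)^{|W|}$ by Hadamard's inequality. Hence at most $|W|\Lambda^2/\delta^2$ rows are removed.

By (H2), the number of rows that ever have a positive coefficient at a window $W$, including at level 0, is therefore at most
$$(D+6\Lambda^2/\delta^2)|W|=O(\Lambda^2/\delta^2)\,|W|.\tag{2}$$
At the end,
$$\beta_i(t)=\gamma_{i,\{t\}}+\sum_{W:\ \text{level}\ge1,\ i\in A_W}\gamma_{i,W}\varphi_W(t).\tag{3}$$

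**Correcting the remaining rows.** For $W$ of level at least 1, let $V_W$ have column $v_i$ for $i\in A_W$ and zero columns otherwise. Put $M_W=V_W^\top P_W^{-1}V_W$. Since $0\preceq M_W\preceq I$, its $i$th row has squared norm
$$(M_W^2)_{ii}\le(M_W)_{ii}\le\delta^2/\Lambda .$$
Include these rows among the tests, so that $|(M_Wz)_i|\le\delta$. Define
$$y_{i,t}=\sum_{W:\ \text{level}\ge1,\ i\in A_W}\gamma_{i,W}\varphi_W(t)\,(M_Wz)_i .$$
The first claim follows from (3). By (2) and (H3), each level contributes $O(\Lambda^2/\delta)$ to the variation at a tick, which proves the second.

**The residual.** We have $V_W-V_WM_W=P_W^{-1}V_W$, and this matrix has operator norm at most 1. By (3),
$$\sum_ia_{i,t}\big(\beta_i(t)z_i-y_{i,t}\big)=\sum_i\gamma_{i,\{t\}}a_{i,t}z_i+\sum_{W\ni t:\ \text{level}\ge1}\varphi_W(t)\,(P_W^{-1}V_Wz)_t .$$
By (2) and (H1), this linear functional of $z$ has norm $O(\Lambda/\delta)$. Including it among the tests for each $t\in\{1,\dots,T\}$ proves the third claim. □

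### B.3 Proof of Theorem 3

**Light windows.** Call $W$ *heavy* for row $i$ if $\sum_{t\in W}w_{i,t}>\delta$, and *light* otherwise. Start from the sum of the two top hats. Going down the levels, expand every heavy hat of level at least 1 by (H2). This gives coefficients $\alpha_{i,W}\in[0,1]$ with
$$\sum_W\alpha_{i,W}\varphi_W(t)=1\quad(1\le t\le T),\tag{4}$$
and the sum is at most 1 elsewhere.

Say that row $i$ *uses* $W$ if $\alpha_{i,W}>0$. Every used window of level at least 1 is light. Each level has at most $2/\delta$ heavy windows, so a row uses at most $2+6H/\delta\le N_0$ windows.

**Choosing the base signs.** Start with $x^0=0\in\mathbb R^m$. In round $k=0,1,\dots$, put
$$r_i^k=1-|x_i^k|,\qquad U_k=\{i:r_i^k>0\}.$$
Each round will remove at least a quarter of $U_k$, so there are at most $\Lambda$ rounds.

Call $W$ *crowded* if more than $D|W|$ rows of $U_k$ use it. Call $W$ *open* if it is not crowded and has level at least 1. An open window stays open. Let $k_W$ be the first round in which it is open.

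For every crowded $W$ and $t\in W$, take the hard vector $(\alpha_{i,W}r_i^ka_{i,t})_{i\in U_k}$. There are at most $N_0|U_k|/D=|U_k|/32$ of these.

For every open $W$, put
$$\beta^k_{i,W}=\big(1-\delta(k-k_W+1)\big)\alpha_{i,W}r_i^k ,$$
and put $\beta^k_{i,W}=0$ for other windows. The first factor lies in $[0,1]$ because $\delta\Lambda\le1/6$. Thus Lemma 4 applies, and its tests are supported on $U_k$.

Apply Lemma 2 to these hard vectors and tests. For large $C_0$ its test bound is at most $\sqrt\Lambda\|v\|_2$. Extend the result by zero to a vector $z^k\in[-1,1]^m$, and set
$$x_i^{k+1}=x_i^k+r_i^kz_i^k .$$
A coordinate with $|z_i^k|=1$ reaches $\pm1$ under at least one of $z^k$ and $-z^k$. Both vectors satisfy the constraints, so we take the one that removes at least a quarter of $U_k$. Let $y^k$ be its correction from Lemma 4. When $U_k$ is empty, stop and put $\sigma=x^k$.

**A fractional signing.** Let $\alpha_i^k(t)=\sum_{W\text{ open in round }k}\alpha_{i,W}\varphi_W(t)$, and define
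$$X_{i,t}=\sigma_i-\sum_k\Big[\delta\,\alpha_i^k(t)(\sigma_i-x_i^k)+y^k_{i,t}\Big].\tag{5}$$
The first term in each bracket moves inward from $\sigma_i$ and makes room for the second. We check three properties.

*Range.* We have $|y_{i,t}^k|\le\delta\alpha_i^k(t)r_i^k$ and $r_i^k\le\sigma_i(\sigma_i-x_i^k)\le2$. So each bracket, multiplied by $\sigma_i$, lies in $[0,3\delta]$. Therefore
$$f_{i,t}:=(1-\sigma_iX_{i,t})/2\in[0,2\delta\Lambda]\subseteq[0,1].\tag{6}$$
The $k$th bracket vanishes unless $i\in U_k$ and $\alpha_i^k(t)>0$.

*Variation.* At most $D|W|$ rows of $U_k$ use an open window $W$. By (H3), the first terms of the $k$th brackets have total variation at most $8\delta D\Lambda$ at each tick. Adding Lemma 4 and summing over rounds gives
$$\sum_i|f_{i,t}-f_{i,t-1}|=O(\Lambda^4/\delta).\tag{7}$$

*Balance.* Substituting $\sigma_i-x_i^k=\sum_{j\ge k}r_i^jz_i^j$ into (5) gives
$$X_{i,t}=\sum_j\Big[\Big(1-\delta\sum_{k\le j}\alpha_i^k(t)\Big)r_i^jz_i^j-y_{i,t}^j\Big].$$
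By (4) and the definition of $\beta^j$,
$$\Big(1-\delta\sum_{k\le j}\alpha_i^k(t)\Big)r_i^j=\beta_i^j(t)+\sum_{W\text{ not open in round }j}\alpha_{i,W}\varphi_W(t)\,r_i^j .$$
Consider the contribution of round $j$ to $\sum_ia_{i,t}X_{i,t}$. The terms with $\beta^j$ and $y^j$ contribute $O(\Lambda^{3/2}/\delta)$ by Lemma 4. Crowded windows contribute at most $\Lambda$, by the hard constraints and (H1). The only remaining window is $\{t\}$, if it is not crowded, and it contributes at most $D$. Hence
$$\Big|\sum_ia_{i,t}X_{i,t}\Big|=O(\Lambda^{5/2}/\delta).\tag{8}$$

**Cutting rows into light pieces.** Call row $i$ *loose* in $W$ if $W$ becomes open, $i$ uses $W$, and $i\in U_{k_W}$. Such a window is light for $i$. If $f_{i,t}>0$, then $t$ lies in a window where $i$ is loose.

At most $D|W|$ rows are loose in $W$. Assign each of them a tick of $W$, using each tick at most $D$ times, and start a new piece of that row there. Each tick receives at most $2\Lambda D$ cuts in total, and each row has at most $N_0+1$ pieces.

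Consider a piece $[p,p')$ of row $i$ and a tick $t$ in it with $f_{i,t}>0$. A loose window containing $t$ also contains a cut of this row, so it contains $p$ or $p'$. All ticks of the first kind lie in the window of the last such tick. All ticks of the second kind lie in the window of the first such tick. An end piece has only one kind. Thus, within each piece, the support of $f$ has weight at most $2\delta$.

**Rounding the pieces.** Let $f^{(\ell)}$ agree with $f$ on the $\ell$th piece of every row and vanish elsewhere. Apply Lemma 3 to each $f^{(\ell)}$ independently, with coefficients $\sigma_ia_{i,t}$, and let $F=\sum_\ell F^{(\ell)}$. Unbiasedness forces $F^{(\ell)}=0$ wherever $f^{(\ell)}=0$, so $F$ is binary. Put $s_{i,t}=\sigma_i(1-2F_{i,t})$.

The imbalance of $s$ differs from (8) by at most $16(N_0+1)$. The number of switches at a tick is at most the variation (7), plus $4\Lambda D$ for the cuts, plus $O(\Lambda N_0)$ from Lemma 3. Both quantities are $O(\Lambda^4/\delta)=O(\Lambda^5/\varepsilon)$.

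Finally, $Z_i=\sum_tw_{i,t}F_{i,t}$ is a sum of independent variables in $[0,2\delta]$, and $\mathbb EZ_i\le2\delta\Lambda$ by (6). Hence $\mathbb Ee^{Z_i/(2\delta)}\le e^{(e-1)\Lambda}$, and
$$\Pr[Z_i>6\delta\Lambda]\le e^{-\Lambda}\le1/(2m).$$
Since $6\delta\Lambda\le\varepsilon$, all rows meet the weight bound with probability at least $1/2$. Repeat this last step until they do. □

### B.4 Proof of Theorem 2

**Reduction to lists.** Apply Lemma 1 to the lotteries, with the expected loads as statistics. All but at most $T$ advertisers receive a fixed schedule.

Let $N=2^{\lceil\log_2T\rceil}$. Replace each remaining lottery by $N$ copies of weight $1/N$, and apply Lemma 1 again. At most $T$ copies remain undecided. Sampling them raises each load by at most $T/N\le1$.

Each remaining advertiser now has a list of $N$ schedules from its original support. Define the *mean load* by drawing uniformly from each list and including the fixed advertisers. It is at most $q_t+1$. Averaged over the randomness so far, advertiser $i$'s schedule still has law $\pi_i$.

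**One halving.** Suppose that $\varepsilon>0$ and the lists have length $2^j$ with $j\ge1$. Pair the schedules in each list, giving at most $T^2$ rows.

For a pair $(b^+,b^-)$, let $K'$ and $S'$ be the current bounds on its advertiser's update count and spend. Suppressing the advertiser's index, put
$$a_t=g_t(b^+)-g_t(b^-),\qquad w_t=\frac{|a_t|}{4K'}+\frac{|C_t(b_t^+)-C_t(b_t^-)|}{4S'},$$
where the last term is omitted if $S'=0$. Costs are nonnegative, so $\sum_tw_t\le1$.

Apply Theorem 3 with $\varepsilon_j=(\varepsilon/72)(3/4)^j$, and call its bound $\Gamma_j$. If $a_t=0$ throughout a maximal run of ticks with $s_t\ne\sigma$, reset that run to $\sigma$. This preserves all three conclusions.

Define complementary schedules by $\tilde b_t^{\pm}=b_t^{\pm s_t}$. For $t\ge 2$,
$$g_t(\tilde b^\pm)\le\tfrac12\big(g_t(b^+)+g_t(b^-)\big)\pm\tfrac12a_ts_t+\mathbf 1[s_t\ne s_{t-1}].\tag{9}$$
Toss a fresh fair coin and keep either every $\tilde b^+$ or every $\tilde b^-$.

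**Marginals.** At each tick, $(\tilde b_t^+,\tilde b_t^-)$ is a permutation of $(b_t^+,b_t^-)$. So the coin preserves, in expectation, the bid distribution of a uniform list entry. This proves property 1.

**Individual limits.** The schedule $\tilde b^\pm$ follows $b^{\pm\sigma}$ outside $E=\{t:s_t\ne\sigma\}$, which has weight at most $\varepsilon_j$. Its spend is therefore at most $(1+4\varepsilon_j)S'$.

Every run of $E$ contains a tick with $|a_t|=1$ and causes at most two switches. By (9), the update count is at most
$$K'+3\sum_{t\in E}|a_t|\le(1+12\varepsilon_j)K'.$$
Since $\prod_{j\ge1}(1+12\varepsilon_j)\le e^{\varepsilon/2}\le1+\varepsilon$, property 2 follows.

**Load.** By (9), this halving raises the mean load by at most $2^{-(j-1)}\cdot\frac32\Gamma_j$. When the lists have length one, the mean load is the actual load. Its excess over $q_t$ is at most
$$1+3\sum_{j\ge1}2^{-j}\Gamma_j=1+O(\varepsilon^{-1}\log^5T)\sum_{j\ge1}(2/3)^j=O(\varepsilon^{-1}\log^5T).$$

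**The case $\varepsilon=0$.** For each tick, form the set of rows with $a_t=1$ and the set with $a_t=-1$. A row lies in at most $2\max_iK_i$ sets. Take $\sigma$ from (LM2) and put $s_t=\sigma$ for all $t$. No schedule is altered, and the same calculation applies with $\Gamma_j=O(\sqrt{\max_iK_i}\log T)$. □

### B.5 Proof of Theorem 4

Put $d=\Delta+1$, $m=(192d)^2$ and $r=\lfloor(K-1)/2\rfloor$. The hypothesis gives $r\ge K/3$, and hence
$$r\ge128m,\qquad m(c+1)\le2rd.\tag{10}$$

**Unbalanced splits.** There are $h_1,\dots,h_r\in\{\pm1\}^m$ such that
$$\sum_j|\langle h_j,\sigma\rangle|\ge r\sqrt m/16\qquad\text{for all }\sigma\in\{\pm1\}^m.\tag{11}$$
To see this, choose them independently and uniformly. For fixed $\sigma$, the inner product has second moment $m$ and fourth moment at most $3m^2$. By the Paley–Zygmund inequality, its absolute value is at least $\sqrt m/2$ with probability at least $3/16$. By Hoeffding's inequality, this happens for fewer than $r/8$ indices with probability at most $e^{-r/128}\le e^{-m}$. A union bound over $\sigma$ proves (11).

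**The market.** There are $r$ groups of $m$ *regular* advertisers. Put $Q=rm/2$ and $M=2r^2$. The curves are
$$C_{i,t}(b)=b,\qquad G_{i,t}(b)=(M+1)b+u_{i,t}(b),$$
where $u$ is called the *surplus*. Bid 2 always has surplus 0. At some ticks an advertiser has a *target*, either 1 or 3, with a positive surplus below $M$. Every other bid has surplus $-M$. These GMV curves are positive, increasing and concave.

Tick 1 has no targets. It is followed by two phases.

- *Spikes.* Each $h_j$ splits each group into two sets according to its signs. Each such set $A$ gets its own slot of two consecutive ticks. At the first tick, its members have target 3 with surplus 1. So do $Q-\lceil|A|/2\rceil$ new *filler* advertisers, who have no other targets. The second tick has no targets.
- *Rush hour.* This phase has $2r$ ticks. On the first $2r-1$, all regular advertisers have targets $3,1,3,\dots$, each with surplus $r/2$. The last tick has no targets.

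This uses $1+4r^2+2r\le K^2$ ticks. Any remaining ticks have no targets.

**The relaxed plan.** Every filler takes its spike. Every regular advertiser takes either all $r$ of its spikes or the whole rush hour, with probability $1/2$ each. All other bids are 2. Each schedule makes at most $2r+1\le K$ updates, and every expected load after tick 1 is at most $Q$.

Let $B_i$ be advertiser $i$'s expected spend under this plan. Any budget-feasible plan has GMV at most $(M+1)\sum_iB_i$ plus its expected surplus, and the relaxed plan attains equality. It therefore suffices to show that every deterministic choice of schedules within the limits $Q+\Delta$ and $K+c$ has surplus below the relaxed plan's expected surplus.

A schedule that incurs $-M$ has negative total surplus. Replacing it by the constant 2 raises the surplus and adds no update. So we may assume that every bid is either 2 or a target.

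**Surplus in the rush hour.** Let $k_i\le2r$ count advertiser $i$'s updates in the rush hour. Put
$$Y=\{i:k_i>0\},\qquad y=|Y|-Q,\qquad \kappa=\sum_{i\in Y}(2r-k_i).$$
Only regular advertisers belong to $Y$. Summing the QPS limit over the rush hour gives
$$2ry-\kappa\le2r\Delta.\tag{12}$$
Each target hit requires an update, and so does the tick after the last hit. Hence $i\in Y$ hits at most $k_i-1$ targets. The rush-hour surplus exceeds that of the relaxed plan by at most
$$\tfrac r2\big((2r-1)y-\kappa\big).\tag{13}$$

**Surplus from spikes.** An advertiser can change its bid at most $2r+c+1$ times, and a spike takes two changes. So the members of $Y$ together collect at most
$$\tfrac12\big(\kappa+rm(c+1)\big)\tag{14}$$
spikes.

For regular advertisers, put $\sigma_i=-1$ on $Y$ and $\sigma_i=1$ elsewhere. In the slot of $A$, the relaxed plan collects the fillers' spikes plus $|A|/2$. Advertisers outside $Y$ collect at most $Q+\Delta$, and also at most the number of fillers plus $|A\setminus Y|$. Their excess over the relaxed plan is thus at most $\min\{d,\frac12\sum_{i\in A}\sigma_i\}$.

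Fix a group, with sign vector $\sigma'$, and a vector $h_j$. The two corresponding slots have sign sums $\frac12(\langle\mathbf 1,\sigma'\rangle\pm\langle h_j,\sigma'\rangle)$. Bound the slot with the larger sum by $d$ and the other by half its sum. Together they have excess at most
$$d+\tfrac14\big(\langle\mathbf 1,\sigma'\rangle-|\langle h_j,\sigma'\rangle|\big).$$
Now sum over all $j$ and all groups. Using $\sum_i\sigma_i=-2y$, (11) and $\sqrt m=192d$, the total is at most
$$r^2d-\tfrac12ry-3r^2d.\tag{15}$$

**Combining the bounds.** Adding (13), (14) and (15), the total excess is at most
$$\tfrac{r-1}2(2ry-\kappa)+\tfrac12rm(c+1)-2r^2d\ \le\ r^2\Delta+r^2d-2r^2d=-r^2,$$
by (12) and (10). Hence $\mathcal J(Q+\Delta,K+c)\le\bar{\mathcal J}(Q,K)-r^2$. □
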